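# The Gradient Complexity of Adversarial Training with Per-Example Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training and Wasserstein distributionally robust optimization attach a separate maximization problem to every training example. Many methods try to amortize these attacks by warm-starting them or interleaving them with model updates. We determine how much can be saved. For smooth losses that are nonconvex in the model and concave in the perturbation, we give upper and lower bounds on the number of gradient evaluations that match in all parameters up to logarithms. With $n$ examples and a strongly concave inner problem of condition number $\kappa$, the complexity is $\tilde\Theta(\min\{n\sqrt\kappa,\kappa\sqrt n\}\,\epsilon^{-2})$. With a merely concave inner problem it is $\tilde\Theta(n\epsilon^{-3})$ on a finite sample and $\tilde\Theta(\epsilon^{-5})$ on a population. We also identify the largest perturbation radius at which robustness costs no more than clean training. The lower bound holds for all randomized algorithms, including those that store a perturbation for every example.

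## 1 Introduction

Adversarial training [1] fits a model to the worst perturbation of each of its training inputs. The Lagrangian form of Wasserstein distributionally robust optimization [2] has the same structure. Both solve

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x)=\max_{y_i\in\mathcal Y_i}f_i(x,y_i),\tag{1}$$

where $x$ is the model and $y_i$ perturbs example $i$.

The standard method is nested. It samples an example, solves its inner problem (an *attack*), and updates the model. Its cost is the number of attacks times the cost of one attack. Free adversarial training [3] and methods that carry perturbations across epochs [4] try to avoid this product by reusing work. Whether any algorithm can avoid it in the worst case has, to our knowledge, remained open. Existing minimax lower bounds concern a single adversary shared by all examples, and apply to (1) only through the case $n=1$. For concave attacks on a population, this leaves the complexity anywhere between $\epsilon^{-3}$ and $\epsilon^{-5}$.

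**Table 1.** Gradient evaluations in units of $L\Delta/\epsilon^2$, without logarithms, for small $\epsilon$ and $\sigma\le LD$. The parameters are defined in Section 3.1, and $G$ is a Lipschitz constant. Earlier methods are equipped with accelerated attacks. Lower bounds inherited from clean training are omitted.

| Setting | Earlier upper bounds | Earlier lower bound | **This paper (tight)** |
|---|---|---|---|
| $n$ examples, strongly concave | $n\sqrt\kappa$ [8]; $\kappa^{3/2}\sqrt n$ [11] (see also [13]) | $\sqrt\kappa$ [14, 15] | $\min\{n\sqrt\kappa,\ \kappa\sqrt n\}$ |
| $n$ examples, concave | $nLD/\epsilon$ [7, 8] | $LD/\epsilon$ [16, 17] | $nLD/\epsilon$ |
| Population, strongly concave | $\kappa^{3/2}\sigma^2/\epsilon^2$ [2]; $\kappa^{3/2}\sigma/\epsilon$ [11] | $\sqrt\kappa$ | $\min\{\sqrt\kappa\,\sigma^2/\epsilon^2,\ \kappa\sigma/\epsilon\}$ |
| Population, concave | $G^2LD/\epsilon^3$ [5, 6] | $LD/\epsilon$ | $\sigma^2LD/\epsilon^3$ |

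We close these gaps with the following results.

- We prove a lower bound in which the number of descent stages, the number of examples and the cost of an attack multiply. In particular, subsampling gives no worst-case gain over full-batch methods when $n\le\kappa$ and $\epsilon$ is small.
- We match it with two algorithms. One replays a batch with persistent adversaries. The other applies variance reduction separately to the clean loss and to the excess loss caused by the attack.
- We show that concave adversarial training on a population is as cheap as clean training exactly when $LD\lesssim\sigma^{1/3}\epsilon^{2/3}$, up to logarithms.

## 2 Related Work

We group earlier work by whether it treats the attack as a subroutine, updates both players together, or proves lower bounds.

Sinha et al. [2] analyze SGD with strongly concave attacks. The Moreau-envelope analysis of [5, 6] covers merely concave ones. Recursive estimators such as SARAH [12] and PAGE [11] can be run on the functions $\Phi_i$, whose smoothness is $O(\kappa L)$. Cocoercivity reduces the variance of these estimators. This was used for convex sums in [12], and for weakly convex finite sums with exact gradients by Condat and Richtárik [13]. It is the source of a factor $\sqrt\kappa$ in our Algorithm 2. We add the split into clean and excess loss, sampled refreshes, and a refresh schedule that removes any dependence on the initial gradient.

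Full-batch methods [7, 8] regard $(y_1,\dots,y_n)$ as one variable. Yashwanth et al. [9] run projected ascent on separate, persistent $y_i$ in a federated version of (1). Our Algorithm 1 keeps such variables within a batch. It combines the dual acceleration of Thekumparampil et al. [7] with minibatch proximal steps [10].

Lower bounds for a shared adversary are known in the deterministic [14–17], finite-sum [18] and stochastic [19, 20] settings. In the last two, the ascent direction is an average that one query does not reveal. In (1), one query gives the exact gradient of an inner problem, so those bounds do not transfer. The answers also differ. Zhou [18] obtains the factor $\min\{n^{3/4}\sqrt\kappa,\kappa\sqrt n\}$ for a shared adversary, which is smaller than ours when $1\ll n\ll\kappa^2$.

Our hard instance borrows four devices: an inner path between consecutive outer stages [14, 15], a smooth selector of the current stage [21], flat regions with random rotations [22], and clipping of large queries [23]. The cost of clean training is known under mean-squared smoothness [21, 24]. We need it under individual smoothness and include a proof. We recall that a bound of this kind, also based on spreading a hidden direction over all components, was announced in 2026, and we claim no priority for that case.

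## 3 Method

*Motivation for the stationarity measure:* If each $f_i$ is $L$-smooth, then $\Phi+\frac L2\|\cdot\|^2$ is convex, but $\Phi$ need not be differentiable. As in [5], we use the Moreau envelope and the norm of its gradient,

$$\Phi_{1/2L}(x)=\min_u\{\Phi(u)+L\|u-x\|^2\},\qquad \mathcal G(x)=2L\|x-\hat x\|,$$

where $\hat x$ is the minimizer. For differentiable $\Phi$ we have $\mathcal G\le2\|\nabla\Phi\|$, so our lower bound also applies to the gradient norm.

### 3.1 Problem Formulation and Algorithms

A *query* is a triple $(i,x,y)$ with $y\in\mathcal Y_i$. It returns $f_i(x,y)$ and $\nabla f_i(x,y)$. The sets $\mathcal Y_i$ are known, and memory and other computation are free. We allow $n=\infty$, in which case the average is an expectation and any example drawn earlier may be queried again.

Let $\mu\ge0$ be the modulus of concavity, $D$ the diameter of the sets $\mathcal Y_i$, $\sigma^2$ the gradient variance across examples, and $\Delta$ the initial gap. Define

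$$S=\frac{L\Delta}{\epsilon^2},\quad N=\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\},\quad M=\min\Big\{N,\frac{L^2D^2}{\epsilon^2}\Big\},\quad \kappa=\min\Big\{\frac L\mu,\frac{L^2D^2}{\epsilon^2}\Big\}.$$

About $N$ examples suffice to estimate the clean gradient, and about $M$ suffice to estimate the effect of the attacks. One attack costs about $\sqrt\kappa$ queries.

Fix points $y_i^0\in\mathcal Y_i$. If $\kappa<L/\mu$, both algorithms first subtract $\frac L{2\kappa}\|y-y_i^0\|^2$ from $f_i$. A *batch of size $k$* is the whole data set if $k\ge n$, and $\lceil k\rceil$ independent examples otherwise.

> **Algorithm 1: Batch replay** (for $M<\kappa$)
>
> 1. Set $x_0=0$ and $K=\lceil S\rceil$. For $t=0,\dots,K-1$, perform steps 2–4.
> 2. Draw a batch $I$ of size $N$, with one variable $y_i$ for each member.
> 3. Run accelerated projected ascent on $\psi(Y)=\min_u\big\{\frac1{|I|}\sum_{i\in I}f_i(u,y_i)+L\|u-x_t\|^2\big\}$, computing the minimizer $u(Y)$ by gradient descent.
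> 4. Let $x_{t+1}$ be the computed minimizer for the final $Y$.
> 5. Return $x_t$ for a uniformly random $t<K$.

The second algorithm splits $\Phi_i$ into the clean loss $c_i(x)=f_i(x,y_i^0)$ and the excess $a_i=\Phi_i-c_i$. Only $\nabla a_i$ requires an attack.

> **Algorithm 2: Split variance reduction** (for $M\ge\kappa$)
>
> 1. Set $x_0=0$, $K=\lceil\kappa S\rceil$ and $\eta=\theta/(5\kappa L)$, where $\theta$ is a small absolute constant.
> 2. Set $b=\lceil\sqrt{M/\kappa}\rceil$, $\tau=\kappa b$, $\tau_t=\min\{1+t/2,\tau\}$, $b'=\lceil\sqrt N/\kappa\rceil$ and $\tau'=\kappa^2b'$.
> 3. To *refresh* $g^a$, average $\nabla a_i$ over a batch of size $4M$. To refresh $g^c$, average $\nabla c_i$ over a batch of size $N$. Refresh both at $x_0$. For $t=0,\dots,K-1$, perform steps 4–6.
> 4. Set $g_t=g^a+g^c$ and $x_{t+1}=x_t-\eta g_t$.
> 5. With probability $1/\tau_t$, refresh $g^a$ at $x_{t+1}$. Otherwise add to it the average of $\nabla a_i(x_{t+1})-\nabla a_i(x_t)$ over a batch of size $b$.
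> 6. Update $g^c$ in the same way, with $c_i,\tau',b'$ in place of $a_i,\tau_t,b$.
> 7. Return $x_t$ for a uniformly random $t<K$.

The accuracies of the inner computations are specified in the appendix.

## 4 Complexity Analysis

The class of instances is given by four assumptions.

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{d_x}\times\mathcal Y_i$.

**Assumption 4.2 (Concavity).** Each $\mathcal Y_i$ is compact and convex with diameter at most $D$. Each $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y_i$, where $0\le\mu\le L$.

**Assumption 4.3 (Bounded variance).** For every $x$ and every choice of points $y_i\in\mathcal Y_i$, the vector $\nabla_xf_i(x,y_i)$ has variance at most $\sigma^2$ over a random example $i$.

**Assumption 4.4 (Initial gap).** $\Phi(0)-\inf\Phi\le\Delta$.

Let $\mathsf Q$ be the smallest query budget with which some randomized algorithm finds $x$ with $\mathcal G(x)\le\epsilon$, with probability at least $2/3$, on every such instance in every dimension. Throughout, for a small absolute constant $c_0$, we assume

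$$\epsilon\le c_0\min\{\sigma,LD\},\qquad \sqrt N\le c_0S.\tag{2}$$

Both conditions hold for all sufficiently small $\epsilon$.

### 4.1 Upper Bound

**Theorem 4.5 (Upper bound).** Under Assumptions 4.1–4.4 and (2), Algorithms 1 and 2 give

$$\mathsf Q=O\Big(\big(\sqrt N+\min\{M\sqrt\kappa,\ \kappa\sqrt M\}\big)\,S\,\log^2(S+LD/\epsilon)\Big).$$

The term $\sqrt N S$ pays for clean training. Algorithm 1 pays for one accelerated solve per batch, where nesting two accelerated methods would cost another factor $\sqrt\kappa$. Algorithm 2 uses the fact that the curvature of $\Phi_i$ lies between $-L$ and $O(\kappa L)$. Large gradient differences then force the search direction to shrink, which limits their accumulated variance. The proof is in Appendices A.2–A.4.

### 4.2 Lower Bound

**Theorem 4.6 (Lower bound).** Under (2),

$$\mathsf Q=\Omega\Big(\big(\sqrt N+\min\{M\sqrt\kappa,\ \kappa\sqrt M\}\big)\,S\Big).$$

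The main difficulty is that one query acts on all coordinates of an adversary at once. On an ordinary chain, an algorithm could cross every stage using one example, and then attack all stages of each other example simultaneously. The costs would add.

We prevent this with a quorum. At each stage, each of $m$ examples hides one direction behind an inner path that takes $\ell$ queries to cross. The next stage stays invisible until a constant fraction of these directions is known. Only one stage drives the adversary at a time, so the perturbation set does not grow with the number of stages. The proof is in Appendices A.5–A.7.

Substituting into the two theorems gives Table 1 and the following consequence.

**Corollary 4.7 (When robustness is free).** For $n=\infty$ and $\mu=0$, under (2),

$$\mathsf Q=\tilde\Theta\Big(\frac{L\Delta\sigma}{\epsilon^3}+\frac{L^2D\Delta\min\{\sigma,LD\}^2}{\epsilon^5}\Big).$$

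The first term is the cost of clean training. It dominates exactly when $LD\lesssim\sigma^{1/3}\epsilon^{2/3}$.

*Scope:* The results are worst-case, Euclidean and dimension-free. The lower bound extends to any larger class, including nonconcave attacks. The upper bound needs concavity.

## 5 Conclusion

We determined the gradient complexity of smooth nonconvex-concave training with one adversary per example, up to logarithms. Variance reduction lowers the number of attacks when they are well conditioned, and a small radius lowers the number of examples that must be attacked. Beyond these savings, reusing earlier attacks cannot improve the worst-case rate. The logarithmic factors, and the complexity for low-dimensional or $\ell_\infty$-bounded perturbations, remain open.

## A Technical Appendices

### A.1 Notation

$C$ denotes absolute constants that may change from line to line. They do not depend on $\theta$. $\mathcal P$ is Euclidean projection, and $\mathbb E_i$ averages over examples. A function is $L$-weakly convex if adding $\frac L2\|\cdot\|^2$ makes it convex.

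### A.2 Supporting Lemmas for the Upper Bound

**Lemma A.1 (Moreau envelope).** Let $\Phi$ and $\Phi'$ be $L$-weakly convex, with stationarity measures $\mathcal G$ and $\mathcal G'$.

(a) $\Phi_{1/2L}(x')\le\Phi_{1/2L}(x)-\mathcal G(x)^2/(4L)+L\|x'-\hat x\|^2$.

(b) If $\Phi$ is differentiable, then $\|\nabla\Phi(\hat x)\|=\mathcal G(x)\le2\|\nabla\Phi(x)\|$.

(c) If $\sup|\Phi-\Phi'|\le\omega$, then $|\mathcal G-\mathcal G'|\le\sqrt{8L\omega}$.

*Proof.* For (a), use $\hat x$ as a candidate in the definition of $\Phi_{1/2L}(x')$. The function $\Phi+L\|\cdot-x\|^2$ is $L$-strongly convex. Its gradient is $0$ at $\hat x$ and $\nabla\Phi(x)$ at $x$, which gives (b). For (c), add the quadratic growth inequalities of the two proximal problems. This gives $L\|\hat x-\hat x'\|^2\le2\omega$ for their minimizers. ∎

*Reduction.* The regularization in Section 3.1 leaves $\nabla_xf_i$ unchanged and changes $\Phi$ by at most $\epsilon^2/(2L)$. It therefore changes $\mathcal G$ by at most $2\epsilon$ and leaves an initial gap of at most $2\Delta$. Through Appendix A.4 we work with the regularized functions. Thus $f_i(x,\cdot)$ is $L/\kappa$-strongly concave and $2L$-smooth.

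It suffices to obtain $\mathbb E\,\mathcal G^2\le C\epsilon^2$ at the claimed cost in expectation. Indeed, dividing $\epsilon$ by a constant changes $S,N,M,\kappa$ by constant factors. Stopping at six times the expected-cost bound and applying Markov's inequality twice then gives Theorem 4.5.

**Lemma A.2 (Smoothness of $\Phi_i$).** Let $y_i^*(x)$ be the inner maximizer and put $\Lambda=5\kappa L$. Then $\nabla\Phi_i(x)=\nabla_xf_i(x,y_i^*(x))$ is $2\kappa L$-Lipschitz, and $a_i+L\|\cdot\|^2$ is convex and $\Lambda$-smooth. With exact attacks, each refresh is unbiased and has mean squared error at most $\epsilon^2$.

*Proof.* Adding the optimality conditions at $x$ and $x'$ gives $(L/\kappa)\|y_i^*(x)-y_i^*(x')\|\le L\|x-x'\|$. The first claim follows from Danskin's theorem. The second follows because $\Phi_i$ is $L$-weakly convex and $c_i$ is $L$-smooth.

By Assumption 4.3, $\nabla c_i$ and $\nabla\Phi_i$ have variance at most $\sigma^2$. Also $\|\nabla a_i\|\le LD$. Hence $\nabla a_i$ has variance at most $4\min\{\sigma,LD\}^2$. The last claim follows from the batch sizes. ∎

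The next lemma is standard [25, 26]. We include the version we need.

**Lemma A.3 (Accelerated projected ascent).** Let $\psi$ be $L/\kappa$-strongly concave and $3L$-smooth on a compact convex set of diameter at most $D$. A point within $\xi$ of its maximizer can be found from $O(\sqrt\kappa\log(2+D/\xi))$ gradients at feasible points, each with error at most $\gamma=L\xi^2/(8\kappa D)$.

*Proof.* Let $\beta_0=1$ and $(1-\beta_{k+1})/\beta_{k+1}^2=1/\beta_k^2$, so that $\beta_k\le2/(k+2)$. Starting from $v_0=y_0$, iterate

$$w_k=(1-\beta_k)y_k+\beta_kv_k,\quad v_{k+1}=\mathcal P\Big(v_k+\frac{\tilde\nabla\psi(w_k)}{3L\beta_k}\Big),\quad y_{k+1}=(1-\beta_k)y_k+\beta_kv_{k+1}.$$

Put $\alpha_k=\psi(y^*)-\psi(y_k)-\gamma D$. The gradient error has inner product at most $\gamma D$ with $v_{k+1}-y^*$. Smoothness, concavity and the projection inequality therefore give

$$\alpha_{k+1}\le(1-\beta_k)\alpha_k+\tfrac{3L}2\beta_k^2\big(\|v_k-y^*\|^2-\|v_{k+1}-y^*\|^2\big).$$

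Dividing by $\beta_k^2$ and summing yields $\alpha_k\le6L\|y_0-y^*\|^2/(k+1)^2$. For $k=\lceil5\sqrt\kappa\rceil$, strong concavity gives $\|y_k-y^*\|^2\le\frac12\|y_0-y^*\|^2+\xi^2/4$. Restart $O(\log(2+D/\xi))$ times. ∎

### A.3 Convergence Proof of Algorithm 1

Here $M<\kappa\le L^2D^2/\epsilon^2$, so $M=N$.

*Sampling error.* Let $\Phi_I$ be the batch average of the $\Phi_i$, and let $u_I$ minimize $\Phi_I+L\|\cdot-x_t\|^2$. Strong convexity gives

$$L\|u_I-\hat x_t\|\le\|\nabla\Phi_I(\hat x_t)-\nabla\Phi(\hat x_t)\|.$$

Since $\hat x_t$ does not depend on $I$, we have $\mathbb E\|u_I-\hat x_t\|^2\le\epsilon^2/L^2$.

*The batch problem.* Use the norm $\|Y\|^2=\frac1{|I|}\sum_{i\in I}\|y_i\|^2$, in which the product set has diameter at most $D$. The objective in step 3 is $L$-strongly convex and $3L$-smooth in $u$, and its $u$-gradient is $L$-Lipschitz in $Y$. Hence $u(Y)$ is $1$-Lipschitz.

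The function $\psi$ is $L/\kappa$-strongly concave. Its gradient $(\nabla_yf_i(u(Y),y_i))_{i\in I}$ is $3L$-Lipschitz. By the minimax theorem, its maximizer $Y^*$ satisfies $u(Y^*)=u_I$.

Apply Lemma A.3 with $\xi=\epsilon/L$. Compute each $u(Y)$ by gradient descent from $x_t$, stopping when the gradient norm is at most $\gamma$. This locates $u(Y)$ within $\gamma/L\le\xi$ and gives $\nabla\psi(Y)$ within $\gamma$. Therefore $\|x_{t+1}-u_I\|\le2\epsilon/L$, and $\mathbb E\|x_{t+1}-\hat x_t\|^2\le9\epsilon^2/L^2$.

*Outer descent.* Summing Lemma A.1(a) gives

$$\frac1K\sum_{t<K}\mathbb E\,\mathcal G(x_t)^2\le\frac{8L\Delta}K+36\epsilon^2\le44\epsilon^2.$$

*Cost.* Each gradient descent run starts within $D+\|u_I-\hat x_t\|+\mathcal G(x_t)/(2L)$ of its target. This quantity has mean at most $D+C\sqrt K\epsilon/L$. By linear convergence and Jensen's inequality, a run takes $O(\log(S+LD/\epsilon))$ passes over $I$ in expectation. There are $O(S\sqrt\kappa\log(LD/\epsilon))$ runs, and a pass costs $O(M)$ queries. ∎

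### A.4 Convergence Proof of Algorithm 2

Here $M\ge\kappa$, so $\tau_t\le\tau\le2\sqrt{M\kappa}\le2\tau'$. Run each attack using Lemma A.3 with $\xi=\epsilon/((2K+1)\tau L)$.

Write $e_t=g_t-\nabla\Phi(x_t)=e^c_t+e^a_t+e^r_t$. Here $e^c_t$ and $e^a_t$ are the errors the two estimators would have with exact attacks at the actual iterates. The remainder satisfies $\|e^r_t\|\le(2t+1)L\xi\le\epsilon/\tau$. Put

$$G_t=\mathbb E\|g_t\|^2,\quad E^c_t=\mathbb E\|e^c_t\|^2,\quad E^a_t=\mathbb E\|e^a_t\|^2,\quad E_t=E^c_t+E^a_t+\epsilon^2.$$

All sums below run over $0\le t<K$.

*Outer descent.* For $\theta\le1/2$, smoothness gives

$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac\eta2\|\nabla\Phi(x_t)\|^2-\tfrac\eta4\|g_t\|^2+\tfrac\eta2\|e_t\|^2.$$

Since $\mathbb E\|e_t\|^2\le3E_t$, it follows that

$$\sum\mathbb E\|\nabla\Phi(x_t)\|^2+\tfrac12\sum G_t\le\frac{4\Delta}\eta+3\sum E_t.\tag{3}$$

*Clean error.* We have $E^c_0\le\epsilon^2$ and

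$$E^c_{t+1}\le(1-1/\tau')E^c_t+\epsilon^2/\tau'+L^2\eta^2G_t/b'.$$

Unrolling and using $\tau'=\kappa^2b'$ gives

$$\sum E^c_t\le K\epsilon^2+\theta^2\sum G_t.\tag{4}$$

*Adversarial error.* Define

$$\chi_i=\nabla a_i(x_{t+1})-\nabla a_i(x_t)+2L(x_{t+1}-x_t),\qquad \bar\chi=\mathbb E_i\chi_i,\qquad U_t=\mathbb E\,\mathbb E_i\|\chi_i\|^2.$$

The added term does not depend on $i$, so $U_t$ bounds the expected variance of a sampled gradient difference. Thus

$$\tau_tE^a_{t+1}\le(\tau_t-1)E^a_t+\epsilon^2+\tau_tU_t/b.$$

We have $\tau_0=1$, $\tau_t-1\le\tau_{t-1}-\frac12$ and $E^a_0\le\epsilon^2$. Summing gives

$$\sum E^a_t\le3K\epsilon^2+\frac2b\sum\tau_tU_t.\tag{5}$$

*Bounding $U_t$.* By Lemma A.2 and cocoercivity,

$$U_t\le\Lambda\,\mathbb E\langle\bar\chi,x_{t+1}-x_t\rangle=-\theta\,\mathbb E\langle\bar\chi,g_t\rangle.\tag{6}$$

Decompose $g_{t+1}-g_t=\bar\chi+\zeta+(e_{t+1}-e_t)$, where

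$$\zeta=\mathbb E_i[\nabla c_i(x_{t+1})-\nabla c_i(x_t)]-2L(x_{t+1}-x_t),\qquad\|\zeta\|\le3L\eta\|g_t\|\le\|g_t\|/\kappa.$$

Given the past, $e^c_{t+1}-e^c_t$ has mean $-e^c_t/\tau'$, and $e^a_{t+1}-e^a_t$ has mean $-e^a_t/\tau_t$. Also $\|e^r_{t+1}-e^r_t\|\le2\epsilon/\tau_t$. Hence

$$\mathbb E\langle g_t,e_{t+1}-e_t\rangle\le C(G_t+E_t)/\tau_t.$$

Separating refresh steps from the other steps gives

$$\mathbb E\|e_{t+1}-e_t\|^2\le C\big(E_t/\tau_t+U_t+G_t/\kappa^2\big).$$

Now expand $\|g_{t+1}\|^2$ around $g_t$, using (6) and $\mathbb E\|\bar\chi\|^2\le U_t$:

$$G_{t+1}-G_t\le-\frac2\theta U_t+CU_t+\frac{CG_t}\kappa+\frac{C(G_t+E_t)}{\tau_t}.$$

For $\theta\le1/C$, this implies

$$\tau_tU_t\le\theta\big[\tau_t(G_t-G_{t+1})+C\tau_tG_t/\kappa+C(G_t+E_t)\big].$$

Summation by parts gives $\sum\tau_t(G_t-G_{t+1})\le\sum G_t$, because $\tau_0=1$ and the increments of $\tau_t$ are at most $1/2$. Since $\tau_t\le\kappa b$, we obtain

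$$\frac1b\sum\tau_tU_t\le C\theta\sum(G_t+E_t).\tag{7}$$

*Combining the bounds.* By (4), (5) and (7), $\sum E_t\le5K\epsilon^2+C\theta\sum(G_t+E_t)$. For a small enough absolute $\theta$, this gives $\sum E_t\le10K\epsilon^2+\frac16\sum G_t$. Then (3) yields

$$\frac1K\sum\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{4\Delta}{\eta K}+30\epsilon^2=O(\epsilon^2).$$

Lemma A.1(b) transfers this bound to $\mathcal G$.

*Cost.* We have $\sum1/\tau_t\le K/\tau+C\log(2\tau)$. The expected number of attacks is therefore

$$O\big(M\log(2\tau)+K(b+M/\tau)\big)=O\big(M\log(2\tau)+\sqrt{M\kappa}\,S\big).$$

Each costs $O(\sqrt\kappa\log(S+LD/\epsilon))$ queries. The clean estimator uses $O(N+K(b'+N/\tau'))=O(N+\kappa S+\sqrt NS)$ queries in expectation. By (2), $N\le\sqrt NS$ and $M\le\sqrt MS$. This completes the proof of Theorem 4.5. ∎

### A.5 The Hard Instance

Fix integers $m,\ell,T\ge1$, and put $\lambda=\max\{1,\sqrt m/\ell\}$. We construct $m$ examples with $T$ stages, and rescale in Appendix A.7.

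*Scalar functions.* Fix bounded nondecreasing $C^2$ functions $\phi$ and $r$ with bounded first and second derivatives, such that:

- $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$;
- $r=0$ on $(-\infty,1]$, $r'=1$ on $[2,4]$, and $r'\le1$ everywhere.

Let $h(s)=6r(s/2+3)$. Then $h\ge0$, $0\le h'\le3$, and $h'=3$ on $[-2,2]$.

Let $\operatorname{sat}$ be the odd function with derivative $\min\{1,(2-|t|)_+\}$. Define the clipping map $\pi_R(z)=R\operatorname{sat}(\|z\|/R)\,z/\|z\|$, with $\pi_R(0)=0$. It is the identity on the ball of radius $R$, has norm at most $3R/2$, and is $1$-Lipschitz. Its Jacobian is $C/R$-Lipschitz.

Put $B_0(a,b)=ab$, and for $\delta>0$ let

$$B_\delta(a,b)=ab-\delta^2\operatorname{sat}(a/\delta)\operatorname{sat}(b/\delta)+2\delta^2\,\big|b/\delta-\operatorname{sat}(b/\delta)\big|.$$

This function vanishes on $[-\delta,\delta]^2$ and is $C$-smooth. It satisfies $|\partial_aB_\delta|\le|b|$ and $|B_\delta-B_0|\le3\delta^2+2\delta|b|$. It is convex in $b$, because almost everywhere

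$$\partial_b^2B_\delta=2|\operatorname{sat}''(b/\delta)|-\operatorname{sat}(a/\delta)\operatorname{sat}''(b/\delta)\ge0.$$

*Stage selector.* For $s\in\mathbb R^T$, set $s_0=5$ and

$$\Sigma_j(s)=\sum_{k\ge j}\phi(s_k-2),\qquad P_j(s)=\phi(s_{j-1}-3)\,\phi(1-\Sigma_j(s)).$$

The function $P_j$ and its first two derivatives vanish outside $\Omega_j=\{s_{j-1}>3,\ \Sigma_j<1\}$. These sets are disjoint, since $s_{j-1}>3$ implies $\Sigma_k\ge1$ for $1\le k<j$.

A nonnegative function with bounded second derivative satisfies $(\phi')^2\le C\phi$. Hence $\|\nabla\Sigma_j\|^2\le C$ on $\Omega_j$. The Hessian of $\Sigma_j$ is diagonal and bounded. It follows that $\|\nabla P_j\|$ and $\|\nabla^2P_j\|$ are at most an absolute constant $C_P$. Define the absolute constants

$$R_1=34+\|\phi'\|_\infty\|h\|_\infty,\qquad\Gamma=C_P(60R_1+\|h\|_\infty)+3,\qquad R_2=2\Gamma+6.$$

*Hidden directions.* The model is $x=(z_1,\dots,z_T,w)$. Each block, and the adversary $y$, lies in $\mathbb R^d$. For $i\le m$, $j\le T$ and $k\le3\ell$, take unit vectors $\mathbf u_j$, an orthonormal family $(\mathbf v_{ij})$, and an orthonormal family $(\mathbf e_{ijk})$. Write

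$$s_j=\langle\mathbf u_j,\pi_{R_2}(z_j)\rangle,\qquad\bar{\mathbf v}_j=\frac1{\sqrt m}\sum_i\mathbf v_{ij},\qquad\bar w_j=\langle\bar{\mathbf v}_j,\pi_{R_1}(w)\rangle.$$

Example $i$ is $f_i=H+W_i$, with common part

$$H(x)=\tfrac12\|x\|^2-(\Gamma+5)\sum_jr(s_j)-\sum_jP_j(s)\,\phi(\bar w_j-1)\,h(s_j).$$

The factor $\phi(\bar w_j-1)$ enforces the quorum. We use two choices of $W_i$.

*Adversarial instance.* Let $\mathcal Y_i$ be the ball of radius $33\ell$ about the origin. Let $p,q\in\mathbb R^{3\ell}$ be the unit vectors proportional to the indicators of the first and last $\ell$ coordinates. Let $A=I+9\ell^2\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $3\ell$ vertices. For example $i$, write

$$y_{jk}=\langle\mathbf e_{ijk},y\rangle,\qquad y_{[j]}=(y_{jk})_{k\le3\ell},\qquad w_{ij}=\langle\mathbf v_{ij},\pi_{R_1\sqrt m}(w)\rangle.$$

Define

$$\begin{aligned}W_i(x,y)={}&\frac{30\lambda}\ell\sum_jP_j\langle p,y_{[j]}\rangle-450\lambda\langle p,A^{-1}p\rangle\sum_jP_j^2-\frac\lambda{2\ell^2}\|y\|^2\\&-\frac{9\lambda}2\sum_j\sum_{k<3\ell}\big(|y_{jk}-y_{j,k+1}|-\delta\big)_+^2-\frac{\sqrt m}\ell\sum_jB_\delta\big(w_{ij},\langle q,y_{[j]}\rangle\big).\end{aligned}$$

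The selector drives the start of path $j$. The end of that path then pushes $w$ along $\mathbf v_{ij}$.

*Clean instance.* Let $\ell=1$, so that $\lambda=\sqrt m$. Let $\mathcal Y_i=\{0\}$ and

$$W_i(x,y)=-3\sqrt m\sum_jP_j\,\langle\mathbf v_{ij},\pi_{R_1}(w)\rangle.$$

In both cases, write $\Phi^\delta=H+\frac1m\sum_i\max_yW_i$.

### A.6 Supporting Lemmas for the Lower Bound

**Lemma A.4 (Regularity).** For every $\delta\ge0$, $H$ is $C$-smooth, $W_i$ is $C\lambda$-smooth, and $\|\nabla_xW_i\|\le C\sqrt m$. In the adversarial instance, $W_i$ is $\lambda/\ell^2$-strongly concave in $y$.

*Proof.* All gradients are locally Lipschitz, so it suffices to bound second derivatives where they exist.

As a function of $(s,\bar w)$, the nonquadratic part of $H$ has bounded Hessian and bounded partial derivatives. At most one $\bar w$-partial is nonzero. Composing with the clipping maps adds a bounded block-diagonal term to the Hessian. Thus $H$ is $C$-smooth.

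The same argument bounds the first two derivatives of the clean $W_i$ by $C\sqrt m$. Since $\|y\|\le33\ell$, it also bounds those of the first two terms of the adversarial $W_i$ by $C\lambda\le C\sqrt m$. The third and fourth terms depend only on $y$ and are $C\lambda$-smooth.

The last term is $C\sqrt m/\ell$-smooth in $((w_{ij})_j,y)$. Its gradient in $(w_{ij})_j$ has norm at most $(\sqrt m/\ell)\|y\|\le33\sqrt m$. The Jacobian of $\pi_{R_1\sqrt m}$ is $C/\sqrt m$-Lipschitz, so clipping adds only a constant to the smoothness.

Every term is concave in $y$, and the third is $\lambda/\ell^2$-strongly concave. ∎

Set $\delta=0$. Let $\Psi(P,w)$ denote $\frac1m\sum_i\max_yW_i$, with $P\in\mathbb R^T$ treated as a free variable and the clipping of $w$ removed. Let $\mathbf 1_j$ be the $j$th coordinate vector.

**Lemma A.5 (Value of the inner problem).** The function $\Psi$ is differentiable. For $\|P\|\le1$:

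(a) $\Psi(P,\cdot)$ is convex, $\Psi(P,0)=0$, and $\|\nabla_w\Psi\|\le33$.

(b) $\|\nabla_P\Psi(P,w)\|\le60\|w\|$.

(c) $\nabla_w\Psi(\mathbf 1_j,3\bar{\mathbf v}_j)=-\beta\bar{\mathbf v}_j$ for some $\beta\ge3$.

*Proof.* In the clean instance, $\Psi=-3\sum_jP_j\langle\bar{\mathbf v}_j,w\rangle$, and all claims are immediate.

In the adversarial instance, substitute $y=\ell\upsilon$, so that $\|\upsilon\|\le33$. Let $A$ act on each path, and as the identity on their orthogonal complement. Then $A\succeq I$. Let $\upsilon^\circ$ have blocks $30P_jA^{-1}p$ and no other component. It is feasible, since $\|\upsilon^\circ\|\le30$. Completing the square gives

$$W_i=-\frac\lambda2\langle\upsilon-\upsilon^\circ,A(\upsilon-\upsilon^\circ)\rangle-\sqrt m\sum_jw_{ij}\langle q,\upsilon_{[j]}\rangle.$$

This is affine in $w$, and its maximum is $0$ at $w=0$. It has a unique maximizer $\upsilon^i$, so Danskin's theorem gives

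$$\nabla_w\Psi=-\frac1{\sqrt m}\sum_{i,j}\langle q,\upsilon^i_{[j]}\rangle\mathbf v_{ij},\qquad\partial_{P_j}\Psi=\frac{30\lambda}m\sum_i\langle p,\upsilon^i_{[j]}-\upsilon^\circ_{[j]}\rangle.$$

Orthonormality of the $\mathbf v_{ij}$ proves (a).

Comparing the values at $\upsilon^i$ and $\upsilon^\circ$ gives $\lambda\|\upsilon^i-\upsilon^\circ\|\le2\sqrt m\,(\sum_jw_{ij}^2)^{1/2}$. Averaging over $i$ and applying Cauchy–Schwarz proves (b).

For (c), the nonzero eigenvalues of $\mathcal L$ are at least $4\sin^2(\pi/(6\ell))\ge4/(9\ell^2)$. Thus $A$ has eigenvalue $1$ on constant vectors, and its other eigenvalues are at least $5$. Both $p$ and $q$ have component $1/\sqrt3$ along the unit constant vector. Therefore

$$\langle q,A^{-1}p\rangle\ge\tfrac13-\tfrac23\cdot\tfrac15=\tfrac15.$$

At $(\mathbf 1_j,3\bar{\mathbf v}_j)$, the unconstrained maximizer for every $i$ has the single nonzero block $A^{-1}(30p-3q/\lambda)$. Its norm is at most $33$, so it is feasible. Hence $\beta=\langle q,A^{-1}(30p-3q/\lambda)\rangle\ge6-3$. ∎

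**Lemma A.6 (No early stationary point).** We have $\Phi^0(0)-\inf\Phi^0\le CT$. If $s_T<2$, then $\|\nabla\Phi^0(x)\|\ge1$.

*Proof.* By Lemma A.5(a), $\Phi^0(0)=0$ and $\Phi^0\ge\frac12\|w\|^2-33\|w\|-CT$. This proves the first claim.

Suppose that $s_T<2$ and $\|\nabla\Phi^0(x)\|<1$.

*Clipping is inactive.* The vector $\nabla_w\Phi^0$ differs from $w$ by at most $33+\|\phi'\|_\infty\|h\|_\infty$, so $\|w\|<R_1$. By Lemma A.5(b), each $s$-partial of

$$\Psi(P(s),w)-\sum_jP_j(s)\,\phi(\bar w_j-1)\,h(s_j)$$

is then at most $\Gamma$ in absolute value. So $\nabla_{z_k}\Phi^0$ differs from $z_k$ by at most $2\Gamma+5$, and $\|z_k\|<R_2$ for every $k$.

*One stage is selected.* If $s_k\in[2,4]$, then $\langle\mathbf u_k,\nabla_{z_k}\Phi^0\rangle\le4-(\Gamma+5)+\Gamma=-1$, which is impossible. Let $j\ge1$ be the smallest index such that $s_k<2$ for all $k\ge j$. Then $s_{j-1}>4$, and $P=\mathbf 1_j$ in a neighborhood of $x$.

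*Case $\bar w_j\ge2$.* Here $\langle\mathbf u_j,\nabla_{z_j}\Phi^0\rangle\le s_j-h'(s_j)$. This is at most $-1$ both for $s_j\in[-2,2)$ and for $s_j<-2$, a contradiction.

*Case $\bar w_j<2$.* Here $\nabla_w\Phi^0=w+\nabla_w\Psi(\mathbf 1_j,w)-\nu\bar{\mathbf v}_j$, where $\nu=\phi'(\bar w_j-1)h(s_j)\ge0$. Put $w^\circ=3\bar{\mathbf v}_j$. Convexity and Lemma A.5(c) give

$$\langle\nabla_w\Phi^0,w-w^\circ\rangle\ge\|w-w^\circ\|^2+(3-\beta-\nu)(\bar w_j-3)\ge\|w-w^\circ\|^2.$$

Hence $\|\nabla_w\Phi^0\|\ge\|w-w^\circ\|\ge3-\bar w_j>1$, again a contradiction. ∎

**Lemma A.7 (Cost of reaching the last stage).** Let $\delta>0$ and let $d$ be sufficiently large. Draw each $\mathbf u_j$ and the two orthonormal families independently and uniformly. If a randomized algorithm makes fewer than $Tm\ell/(9R_1^2)$ queries, then its output has $s_T\le1$ with probability at least $0.9$.

*Proof.* Fix the algorithm's random seed. We release hidden vectors according to the indices it queries.

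*Release schedule.* Keep a current stage $J$, initially $1$. Let $k_i$ count the queries to example $i$ during this stage, and call $i$ *finished* if $k_i\ge\ell$. The released vectors are:

- all vectors with stage index $j<J$;
- the vectors $\mathbf e_{iJk}$ with $k\le\ell+k_i$;
- $\mathbf v_{iJ}$ and all $\mathbf e_{iJk}$, for each finished $i$.

As soon as at least $m/(9R_1^2)$ examples are finished, increase $J$ and reset the counters. Each stage lasts at least $m\ell/(9R_1^2)$ queries, so $\mathbf u_T$ is never released.

*Blind queries.* Put $\delta'=\min\{\delta/(4\sqrt\ell),\,1/(4\sqrt m)\}$. Call a query *blind* if every vector unreleased before it has inner product at most $\delta'$ in absolute value with the corresponding arguments. These are $\pi_{R_2}(z_j)$ for $\mathbf u_j$, both clipped versions of $w$ for $\mathbf v_{ij}$, and $y$ for $\mathbf e_{ijk}$.

The following terms vanish in a neighborhood of a blind query to example $i$, with $J$ and $k_i$ taken before the query.

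1. The terms $r(s_k)$ and $\phi(s_k-2)$ for $k\ge J$, and $P_j$ for $j>J$. This holds because $|s_k|\le1/4$ for $k\ge J$.
2. The gate $\phi(\bar w_J-1)$. By Cauchy–Schwarz, finished examples contribute at most $\frac{3R_1}2\cdot\frac1{3R_1}=\frac12$ to $\bar w_J$. The others contribute at most $\sqrt m\,\delta'\le\frac14$.
3. The path terms and $B_\delta$ terms of stages $j>J$.
4. If $i$ is unfinished, the $B_\delta$ term of stage $J$ and its path terms with $k>\ell+k_i$.

After these terms are deleted, $f_i$ involves only vectors that are released once this query has been counted. This also holds in the clean instance, where one query finishes an example.

*Coupling.* Consider an ideal run in which every query is answered with these terms deleted. Treat the output as one last query. Each query is then determined by the vectors released before it, as is the choice of which vectors to release next.

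Conditionally on this history, each unreleased vector is uniform on the unit sphere orthogonal to the released members of its family. Its inner product with a determined vector $z$ therefore has second moment at most $\|z\|^2/(d-3\ell mT)$.

All the relevant arguments have norm at most $C(\sqrt m+\ell)$. For large $d$, Chebyshev's inequality and a union bound show that the whole ideal run is blind with probability at least $0.9$. On this event, the real and ideal runs coincide by induction, and the output has $|s_T|\le\delta'$. ∎

### A.7 Proof of Theorem 4.6

*From $m$ examples to $n$.* Let $m\le n<\infty$ and put $\varphi=m\lfloor n/m\rfloor/n\in[\frac12,1]$. Use $\lfloor n/m\rfloor$ copies of each $H+W_i/\varphi$, and let the remaining examples be $H-\frac\lambda2\|y\|^2$. The objective is still $\Phi^\delta$. Lemma A.7 still applies, counting a query to a copy as a query to its original and a query to a remaining example as a query to example $1$. For $n=\infty$, use the uniform distribution on the $m$ examples.

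By Lemma A.4, all examples are $L_0$-smooth with $L_0=C_0\lambda$, for an absolute constant $C_0\ge1$. The variance in Assumption 4.3 is at most $Cm$.

*Stationarity.* Let $\mathcal G^\delta$ be the stationarity measure of $\Phi^\delta$, defined with $L_0$. Suppose $s_T(x)\le1$. If $\mathcal G^0(x)<1$, then Lemma A.1(b) gives a point within $1/2$ of $x$ where $\|\nabla\Phi^0\|<1$. Since $s_T$ is $1$-Lipschitz, this contradicts Lemma A.6. So $\mathcal G^0(x)\ge1$.

As $\delta\to0$, $\Phi^\delta$ converges to $\Phi^0$ uniformly in $x$ and in the hidden vectors, because $y$ is bounded. By Lemma A.1(c), we can fix $\delta>0$ so that the initial gap is at most $CT$ and

$$s_T(x)\le1\quad\Longrightarrow\quad\mathcal G^\delta(x)\ge\tfrac12.$$

*Scaling.* Replace each example $f$ by $4\epsilon\rho\,f(x/\rho,y/\rho)$ on the set $\rho\mathcal Y_i$, where $\rho=4\epsilon L_0/L$. The new instance is $L$-smooth, and its stationarity measure is $4\epsilon\,\mathcal G^\delta(x/\rho)$. Its initial gap is at most $C\lambda T\epsilon^2/L$, and its variance is at most $Cm\epsilon^2$. In the adversarial instance, the diameter is at most $C\max\{\ell,\sqrt m\}\,\epsilon/L$, and the modulus of concavity is at least $L/(C_0\ell^2)$.

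Consider an algorithm that makes fewer than $Tm\ell/(9R_1^2)$ queries. By Lemma A.7 and averaging, there is a fixed choice of hidden vectors on which its output has stationarity measure at least $2\epsilon$ with probability at least $0.9$. Hence $\mathsf Q=\Omega(Tm\ell)$ whenever the scaled instance satisfies Assumptions 4.1–4.4.

*Choice of parameters.* Let $c$ be a small absolute constant, and take $c_0$ in (2) small relative to $c$. Set $T=\lfloor cS/\lambda\rfloor$. In both cases below, $\lambda\le\sqrt m\le\sqrt N$. Thus (2) gives $T\ge cS/(2\lambda)$, and the initial gap is at most $\Delta$.

For the clean instance, take $m=\lceil cN\rceil$. The variance is at most $\sigma^2$, and Assumption 4.2 holds trivially. Since $\lambda=\sqrt m$,

$$\mathsf Q=\Omega(\sqrt N\,S).$$

If $c\sqrt\kappa<1$, then $\kappa\sqrt M=O(\sqrt N)$ and the theorem follows. Otherwise use the adversarial instance with $m=\lceil cM\rceil$ and $\ell=\lfloor c\sqrt\kappa\rfloor$. By (2) and the definitions of $M$ and $\kappa$, its variance is at most $\sigma^2$, its diameter is at most $D$, and its modulus of concavity is at least $\mu$. Therefore

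$$\mathsf Q=\Omega\Big(\frac{m\ell\,S}{\max\{1,\sqrt m/\ell\}}\Big)=\Omega\big(\min\{M\sqrt\kappa,\ \kappa\sqrt M\}\,S\big).$$

The larger of the two lower bounds is at least half their sum, which proves Theorem 4.6. ∎
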